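# The Price of Precommitting Information Discovery in Robust Optimization over Symmetric Uncertainty Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multi-stage robust optimization with decision-dependent information discovery, the choice of what to observe next may depend on everything seen so far. A common simplification is to *precommit* the observation schedule. We determine the price of doing so: the factor by which the uncertainty set must shrink for a fixed schedule to match the best adaptive policy. We assume that the uncertainty set is convex and centrally symmetric, and that observation decisions do not enter the operating costs or constraints.

When the problem is jointly convex in the recourse decisions and the uncertain parameters, the worst-case price for $T$ stages is exactly the largest odd integer not exceeding $T$. If recourse decisions occur at $R$ stages, it is exactly $2R+1$ in general, $\sqrt{R+1}$ for ellipsoids, and $\min\{\Gamma,R+1\}$ for budget sets. Under a constant per-stage limit on observations, doubling that limit for the fixed schedule lowers the price to $\Theta(\log T)$.

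With integer recourse the price can be infinite. Nevertheless, a policy with $K$ discrete plans, bounded convex continuous recourse, and $Q$ sequential observations is matched, at factor 9, by $2^{O(K)}Q$ observations made at once. For ellipsoids and $K$ fully specified plans, $2^{O(K)}$ suitably designed linear measurements match even perfect information, at factor $O(\sqrt K)$. Both the exponential and the square root are necessary. None of our upper bounds depends on the number of uncertain parameters or constraints.

## 1. Introduction

### 1.1. Background & Motivation

Vayanos, Georghiou, and Yu (2020) developed a framework for robust optimization with decision-dependent information discovery (DDID), in which the decision-maker controls which uncertain parameters are revealed and when. Their multi-stage model lets each observation decision react to earlier findings. This flexibility is expensive: their $K$-adaptability reformulation grows exponentially with the horizon.

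The alternative, used by Goel and Grossmann (2004) in stochastic programming, is to fix all observation decisions at the outset. The operating decisions still adapt, but the information now arrives in a known order. A fixed schedule is also easier to implement, since sensors, surveys, and laboratory time can be booked in advance.

This raises a basic question: *how much can adaptive observation be worth?* We answer it exactly for convex recourse over symmetric uncertainty sets. For $K$-adaptable policies over such sets, we determine how the number of observations needed to dispense with it grows with $K$.

#### 1.1.1. Motivating Applications.

*Monitoring a Supply Network.* An operator can track only some demand streams while adjusting production and shipments. The recourse decisions are real-valued and the uncertainty is in the right-hand sides. Section 3 applies.

*Active Preference Elicitation.* A system asks a user to rate items and then recommends one from a shortlist, seeking low worst-case regret. The issue is whether a fixed questionnaire can replace an interview. Section 4 applies.

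### 1.2. Literature Review

*Decision-Dependent Information Discovery.* Vayanos, Kuhn, and Rustem (2011) treat DDID with decision rules. Vayanos et al. (2020) extend to it the $K$-adaptability scheme of Hanasusanto et al. (2015). For two stages, Paradiso et al. (2022) and Omer et al. (2024) give exact methods, and Chen et al. (2025, 2026) study complexity. To our knowledge, this literature contains no general bound on the loss from precommitment.

*Information-Based Complexity.* The closest earlier results concern the estimation of a linear image of an unknown point in a symmetric convex set. There, adaptive measurements reduce the worst-case error by at most a factor of two (Bakhvalov 1971, Gal and Micchelli 1980, Traub and Woźniakowski 1980). Wasilkowski (1984) treats some nonlinear problems, and Krieg et al. (2024, 2026) treat randomization and asymmetric sets. We borrow from this work the device of answering every query with zero. These results involve one final estimate, whereas our problems have general constraints and irrevocable decisions between observations.

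*Stochastic Probing.* Adaptivity gaps are central to stochastic probing, see Gupta et al. (2017) and Rubinstein and Singla (2026). That theory compares expected rewards under independent distributions and does not address robust feasibility.

*Convex Body Chasing.* Our constants are path lengths in a version of nested convex body chasing (Friedman and Linial 1993, Bansal et al. 2018, Bubeck et al. 2020). The sign argument that bounds these lengths from below is due to Friedman and Linial. Our contribution is the reduction, in both directions, between chasing and precommitment.

*Sufficient Data and Convex Covers.* Bennouna et al. (2025) characterize the measurements that determine an optimal solution of a linear program with uncertain costs. Kadets (2005) and Raja (2023) study large balls inside members of a convex cover. Our Lemma 4 is of this kind, with a prescribed center and an explicit bound on the codimension. Our Lemma 3 uses the classical map from a cover to its nerve.

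### 1.3. Proposed Approach and Contributions

All results assume a convex, centrally symmetric uncertainty set and observation decisions that are constrained separately from the operating decisions.

*(a)* For convex recourse, we determine the price of precommitment exactly for general symmetric sets, ellipsoids, $\ell_p$-balls with $p<\infty$, and budget sets (Theorem 1). The upper bounds allow arbitrary constraints on the schedule. The lower bounds use only linear programs with cardinality limits on the observations.

*(b)* For convex recourse, the price is at most 3 if only the final set of observations is constrained. Under a constant per-stage limit it grows linearly in the horizon, and doubling the limit makes it logarithmic (Theorem 2).

*(c)* For fully convex problems with release dates, packing constraints on observations, and sets such as boxes and budget sets, DDID splits into a static problem and an exogenous one, at factor 2 for every horizon (Theorem 3).

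*(d)* For policies with $K$ discrete plans and bounded convex continuous recourse, one round of observations suffices at factor 9, with $2^{O(K)}$ times as many observations (Theorem 4). Exponential growth is unavoidable (Proposition 2). For ellipsoids and fully specified plans, $2^{O(K)}$ designed measurements match perfect information at factor $\Theta(\sqrt K)$ (Theorem 5).

### 1.4. Organization of the Paper and Notation

Section 2 states the model. Section 3 treats convex recourse and Section 4 treats $K$-adaptable policies. All proofs are in the Electronic Companion.

*Notation.* We write $[n]=\{1,\dots,n\}$. For an index set $S$, the vector $\xi_S$ is the restriction of $\xi$ to $S$, and $\mathbf 1_S$ is the indicator vector of $S$. The all-ones vector is $\mathbf e$, and $\circ$ is the componentwise product.

## 2. Multi-Stage RO with Decision-Dependent Information Discovery

### 2.1. Problem Description

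The vector $\xi\in\mathbb R^N$ is the deviation of the uncertain parameters from their nominal values. It lies in $\rho\Xi$, where $\rho>0$ is the *radius* and $\Xi=-\Xi$ is compact and convex. We denote by $\|\cdot\|$ the norm on $V:=\operatorname{span}\Xi$ whose unit ball is $\Xi$. After centering, every uncertainty set in the experiments of Vayanos et al. (2020) has this form.

There are $T\ge2$ stages. A *schedule* is a chain $\emptyset=S_1\subseteq\dots\subseteq S_T\subseteq[N]$, where $S_t$ indexes the parameters known when decision $y^t$ is taken. It must belong to a given family $\mathcal S$. A stage may consist of observations only. We call $t\ge2$ a *recourse stage* if $y^t$ has at least one component.

The decisions $y=(y^1,\dots,y^T)$ incur the cost $f(y,\xi)\in\mathbb R\cup\{+\infty\}$, where $+\infty$ encodes infeasibility. Unlike in the most general model of Vayanos et al. (2020), the schedule does not enter $f$.

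### 2.2. Decision Rule Formulation

A *policy at radius $\rho$* assigns to each $\xi\in\rho\Xi$ a schedule $S(\xi)\in\mathcal S$ and decisions $y(\xi)$. It must be non-anticipative:

$$
\xi'_{S_t(\xi)}=\xi_{S_t(\xi)}\quad\Longrightarrow\quad y^t(\xi')=y^t(\xi)\ \text{ and, if } t<T,\ \ S_{t+1}(\xi')=S_{t+1}(\xi). \tag{1}
$$

Its *cost* is $\sup_{\xi\in\rho\Xi}f(y(\xi),\xi)$. It is *precommitted* if $S(\xi)$ is constant. We let $Z(\rho)$ be the infimal cost of all policies and $Z^{\rm pre}(\rho)$ that of precommitted policies.

### 2.3. The Price of Precommitment

Restricting a robust problem can make it infeasible, so ratios of costs are not informative in general. We compare radii instead, as in the tightness factors of Ben-Tal et al. (2009).

**Definition 1.** The *price of precommitment* of a class of instances is the infimum of the numbers $\vartheta\ge1$ such that, for every instance in the class,

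$$
Z(\rho)\ \le\ Z^{\rm pre}(\rho)\ \le\ Z(\vartheta\rho)\qquad\forall\rho>0 .
$$

## 3. Precommitment for Problems with Convex Recourse

An instance has *convex recourse* if, for each $y^1$, the function $f$ is jointly convex in $(y^2,\dots,y^T,\xi)$. The here-and-now decision may be integer. The main example is

$$
f(y,\xi)=c^\top y+g^\top\xi\quad\text{if }\ \sum_{t}W^ty^t\le h+H\xi,\qquad f(y,\xi)=+\infty\quad\text{otherwise}. \tag{2}
$$

Products of uncertain parameters with recourse decisions are excluded. We assume convex recourse throughout this section.

### 3.1. Proposed Nominal-Path Formulation

We plan the schedule as if every observation will return its nominal value. Fix *milestones* $1=t_0<t_1<\dots<t_m\le T$, with no recourse stage after $t_m$, and consider

$$
\begin{array}{cl}
\text{minimize} & \tau\\
\text{subject to} & S\in\mathcal S,\quad \bar y=(\bar y^1,\dots,\bar y^T),\\
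& \text{for all } j\in\{0,\dots,m\}\text{ and }\eta\in\rho\Xi\text{ with }\eta_{S_{t_j}}=0:\\
& \qquad \exists\, y:\ \ y^t=\bar y^t\ \ \forall t\le t_j,\quad f(y,\eta)\le\tau .
\end{array}\tag{$\mathcal N_\rho$}
$$

In each constraint, nature stays nominal on everything observed up to a milestone, and the remaining decisions are then taken with perfect information. Thus $(\mathcal N_\rho)$ is a two-stage robust problem with decision-dependent uncertainty sets in the sense of Nohadani and Sharma (2018). It has no decision-dependent non-anticipativity constraints.

To turn its solution into a policy, we track $\xi$ by a sequence of estimates. A *chasing rule* for $\Xi$ and a chain $J_1\subseteq\dots\subseteq J_m$ consists of maps $p_1,\dots,p_m:\Xi\to V$ such that $p_j(\xi)$ depends only on $\xi_{J_j}$ and agrees with $\xi$ on $J_j$. With $p_0:=0$ and $p_{m+1}(\xi):=\xi$, its *length* is

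$$
\sup_{\xi\in\Xi}\ \sum_{j=0}^m\|p_{j+1}(\xi)-p_j(\xi)\| .
$$

**Lemma 1.** *(i) If a policy at radius $\rho$ costs at most $\tau$, then $(S(0),y(0),\tau)$ is feasible in $(\mathcal N_\rho)$.*

*(ii) Let $(S,\bar y,\tau)$ be feasible in $(\mathcal N_{\vartheta\rho})$, and suppose that $S_{t_1}\subseteq\dots\subseteq S_{t_m}$ has a chasing rule of length at most $\vartheta$. Let $\hat S$ be any schedule with $\hat S_t\supseteq S_{t_j}$ for each $j$ and each recourse stage $t\in(t_{j-1},t_j]$. Then some policy with the constant schedule $\hat S$ costs at most $\tau$ at radius $\rho$.*

**Lemma 2.** *Every chain of $m$ sets has a chasing rule of length at most $\vartheta_m$, as given in Table 1.*

| Uncertainty set $\Xi$ | $\vartheta_m$ |
|---|---|
| Any symmetric compact convex set | $2m+1$ |
| Ellipsoid (linear image of a Euclidean ball) | $\sqrt{m+1}$ |
| Unit $\ell_p$-ball, $1\le p<\infty$ | $(m+1)^{1-1/p}$ |
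| Budget set $\{\xi:\lVert\xi\rVert_\infty\le1,\ \lVert\xi\rVert_1\le\Gamma\}$, $\Gamma\ge1$ | $\min\{\Gamma,m+1\}$ |

**Table 1.** The constants $\vartheta_m$ for four classes of uncertainty sets.

### 3.2. The Exact Price

Lemma 1 might seem wasteful, since it takes the schedule from a single scenario. The next result shows that chasing is the true obstruction. The idea is to hide one difficult block of parameters among many copies. An adaptive policy screens all blocks and inspects the few suspicious ones. A fixed schedule cannot know where to spend its spare observations.

Let $B\subseteq\mathbb R^d$ be symmetric, compact, and convex, with norm $\|\cdot\|_B$. We say that symmetric compact convex sets $\Xi_n\subseteq B^n$, $n\in\mathbb N$, *replicate* $B$ if two conditions hold. First, $\Xi_n$ contains every vector with one block in $B$ and all other blocks zero. Second, for each $\delta>0$ there is an integer $h$, independent of $n$, such that no element of $\Xi_n$ has more than $h$ blocks of norm greater than $\delta$.

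**Proposition 1.** *Let $J_1\subseteq\dots\subseteq J_R\subseteq[d]$, with the coordinates in $J_R$ linearly independent on $\operatorname{span}B$. Suppose that every chasing rule for $B$ and this chain has length at least $\chi$, and that the sets $\Xi_n$ replicate $B$. Then the class of linear instances over the sets $\Xi_n$, with $R$ recourse stages, $T=2R+1$, and a cardinality limit on the observations of each stage, has price of precommitment at least $\chi$.*

We now state the main result.

**Theorem 1.** *Consider instances with convex recourse, a symmetric uncertainty set, and an arbitrary family $\mathcal S$.*

*(i) For $T$ stages, the price of precommitment is $2\lfloor (T-1)/2\rfloor+1$.*

*(ii) For $R\ge1$ recourse stages and unrestricted $T$, the price of precommitment of each class in Table 1 is $\vartheta_R$. With the recourse stages as milestones, every feasible solution $(S,\bar y,\tau)$ of $(\mathcal N_{\vartheta_R\rho})$ yields a policy with schedule $S$ that costs at most $\tau$ at radius $\rho$.*

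*The lower bounds hold for linear instances whose schedules are constrained only by per-stage cardinality limits. In (i), these limits may be taken equal.*

In particular, suppose that any number of observation rounds is followed by a single recourse decision. The price is then 3 in general and $\sqrt2$ for ellipsoids.

**Remark 1.** Suppose that a deterministic observation cost $c(S)\ge0$ is added to $f$ and that $f\ge0$. A policy of total cost at most $\tau$ has $c(S(0))\le\tau$ and operating cost at most $\tau$. Our constructions keep the schedule $S(0)$, so $Z^{\rm pre}(\rho)\le2Z(\vartheta\rho)$ with the same $\vartheta$.

### 3.3. The Case of Faster Observation

Part (ii) of Lemma 1 shows that observing early reduces the number of milestones needed. The next theorem quantifies this effect.

**Theorem 2.** *Consider instances with convex recourse.*

*(i) If membership in $\mathcal S$ depends only on $S_T$, the price of precommitment of each class in Table 1 is $\vartheta_1$, for every $T\ge3$.*

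*(ii) Let $T\ge3$ and let $\mathcal S$ allow any $q$ or fewer new observations per stage. For an integer $L\ge2$, let $Z_L^{\rm pre}$ be the value of the precommitted problem with limit $Lq$. Then*

$$
Z_L^{\rm pre}(\rho)\le Z(\vartheta_m\rho),\qquad m=\lceil\log_L(T-1)\rceil .
$$

*(iii) For all integers $L\ge2$ and $m\ge1$, there are instances with $q=1$ and $T\le(6L)^{3m}$ in which $Z_L^{\rm pre}(\rho)\le Z(\vartheta\rho)$ requires $\vartheta\ge m/4$, with $\Xi$ a budget set with $\Gamma=m$. There are also such instances requiring $\vartheta\ge\sqrt{m/8}$, with $\Xi$ a Euclidean ball.*

For any fixed $L\ge2$, the factor is therefore $\Theta(\log T)$ for symmetric sets and $\Theta(\sqrt{\log T})$ for ellipsoids. Doubling the observation capacity gives an exponential improvement over Theorem 1(i), but no constant multiple removes the dependence on the horizon.

### 3.4. Reduction to Exogenous Uncertainty

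In many applications a parameter becomes observable at a known date, and the only issue is whether to monitor it. Let $\emptyset=D_1\subseteq\dots\subseteq D_T$ index the parameters released by each stage, and let

$$
\mathcal S=\{S:\ S_t\subseteq D_t\ \ \forall t,\quad C\mathbf 1_{S_T}\le b\},\qquad C\ge0 .
$$

We call $\Xi$ *solid* if $\theta\circ\xi\in\Xi$ for all $\xi\in\Xi$ and $\theta\in[0,1]^N$. Boxes, budget sets, and axis-parallel ellipsoids are solid. The *exogenous problem* is the one with the fixed schedule $S_t=D_t$. The *static problem* is

$$
\min_{\bar y,\ v\in[0,1]^N,\ Cv\le b}\ \ \sup_{\xi\in\rho\Xi}\ f\big(\bar y,(\mathbf e-v)\circ\xi\big). \tag{3}
$$

**Theorem 3.** *Let $\mathcal S$ be as above, let $\Xi$ be solid, and let $f$ be jointly convex in $(y,\xi)$.*

*(i) At radius $\rho$, the values of the exogenous and static problems are at most $Z(\rho)$, even if $v$ is required to be binary.*

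*(ii) Let $\alpha\in[0,1)$ and $\vartheta=1+1/(1-\alpha)$. Suppose that a static solution $(\bar y,v)$ and an exogenous policy $\pi$ both cost at most $\tau$ at radius $\vartheta\rho$. Observe the parameters in $A=\{i:v_i>\alpha\}$ on release. Then the rule*

$$
y(\xi)=\vartheta^{-1}\pi(\vartheta\,\mathbf 1_A\circ\xi)+(1-\vartheta^{-1})\,\bar y
$$

*is non-anticipative and costs at most $\tau$ at radius $\rho$.*

For binary $v$ and $\alpha=0$, the schedule is admissible and $\vartheta=2$. For fractional $v$ and $\alpha=1/2$, we have $C\mathbf 1_A\le2b$ and $\vartheta=3$. If $f$ has the form (2) with real-valued decisions and $\Xi$ is given by linear inequalities, duality turns (3) into a linear program of polynomial size. One linear program then selects the observations, and any method for exogenous uncertainty can supply $\pi$.

## 4. Precommitment for $K$-Adaptable Policies

We now allow discrete recourse. Write $y=(z,u)$, where the *plan* $z$ contains $y^1$ and all discrete decisions, and $u$ ranges over a compact convex set $\mathcal U$. We assume that $f(z,\cdot,\cdot)$ is convex and lower semicontinuous for each $z$. A policy *uses $K$ plans* if $z(\xi)$ takes values $z_1,\dots,z_K$. If $u$ is absent, the plans are *fully specified*, as in $K$-adaptability. This case covers objective uncertainty, constraint uncertainty, and worst-case regret.

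### 4.1. Replacing Sequential Observations

Decisions with different plans cannot be averaged, so the nominal scenario alone no longer suffices. We replace it by *anchor* scenarios, placed where the regions of several plans meet. A fixed-point argument then expresses every scenario near the nominal one as an average of scenarios that share a plan, with one third of the weight on anchors. Define

$$
\kappa(K):=K\binom{K-1}{\lfloor (K-1)/2\rfloor}\le K2^{K-1}.
$$

We identify subspaces of $V$ with their orthogonal projectors in $\mathbb R^N$.

**Lemma 3.** *Let $0<\theta\le2/3$ and let $\mathcal E$ be a compact family of subspaces of $V$. Suppose that for every $\eta\in\frac13\Xi$ there are $k\in[K]$, $u\in\mathcal U$, and $E\in\mathcal E$ with*

$$
f(z_k,u,\eta+v)\le\tau\qquad\forall v\in E\cap\theta\Xi . \tag{4}
$$

*Then some intersection $E^\star$ of at most $\kappa(K)$ members of $\mathcal E$ has the following property. For each $\hat\xi\in\frac\theta6\Xi$, there are $k$ and $u$ such that $f(z_k,u,\xi)\le\tau$ for all $\xi\in\frac\theta6\Xi$ with $\xi-\hat\xi\in E^\star$.*

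**Theorem 4.** *Under the assumptions of this section, suppose that a policy uses $K$ plans, makes at most $Q$ observations in every scenario, and costs at most $\tau$ at radius $\rho$. Then there is a fixed set of at most $\kappa(K)Q$ parameters such that, if they are all observed after the first stage, the same plans achieve cost at most $\tau$ at radius $\rho/9$.*

Thus a two-stage model with a larger observation budget matches the multi-stage model, whatever the number of stages, parameters, and constraints. The exponential dependence on $K$ cannot be removed, even at a much smaller radius and with arbitrary linear measurements.

**Proposition 2.** *For every $d\ge1$ and $\varepsilon\in(0,1]$, there is an instance with a Euclidean ball, linear constraints, and $K=2d+2$ fully specified plans that is feasible at radius 1 with $d+1$ observations in two rounds. With any fixed family of fewer than $2^d$ linear measurements, it is infeasible at radius $\varepsilon$.*

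Taking $d=2$ shows that the price of precommitment is infinite for three-stage problems with binary recourse. Convexity therefore cannot be dropped from Theorem 1.

### 4.2. Replacing Perfect Information

Suppose now that the decision-maker may measure any linear function of $\xi$. Checking a single plan can involve all $N$ parameters. Yet, after shrinking the uncertainty set, the information needed to choose among $K$ plans does not depend on $N$. The geometric reason is the following.

**Lemma 4.** *Let $\mathbb B$ be the unit ball of a finite-dimensional Euclidean space, and let closed convex sets $P_1,\dots,P_K$ cover $r\sqrt K\,\mathbb B$, where $r>0$. Then there are $k$ and a symmetric operator $A$ with $0\preceq A\preceq I$ and $\operatorname{tr}A\le2(K-1)$ such that $r(I-A)\mathbb B\subseteq P_k$.*

**Theorem 5.** *Let $\Xi$ be an ellipsoid. Let $z_1,\dots,z_K$ be fully specified plans whose costs are convex and lower semicontinuous in $\xi$, and suppose that $\min_k f(z_k,\xi)\le\tau$ for all $\xi\in\rho\Xi$. Then at most $4K\kappa(K)$ fixed linear measurements suffice to select a plan of cost at most $\tau$ at radius $\rho/(18\sqrt K)$.*

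*No bound on the number of measurements that depends only on $K$ is valid at any radius greater than $\rho/\sqrt K$.*

By Proposition 2, the number of measurements must also be exponential in $K$ in the worst case.

# E-Companion

## EC.1. Proofs of Statements in Section 3

**Proof of Lemma 1.** *(i)* If $\eta$ vanishes on $S_{t_j}(0)$, then (1) gives $y^t(\eta)=y^t(0)$ for all $t\le t_j$. The constraint is thus satisfied by $y=y(\eta)$.

*(ii)* For each $j$ and each $\eta\in\vartheta\rho\Xi$ vanishing on $S_{t_j}$, fix a solution $y_j(\eta)$ of the corresponding constraint of $(\mathcal N_{\vartheta\rho})$. Since no recourse stage follows $t_m$, we have $y_m(\eta)=\bar y$.

For $\xi\in\rho\Xi$, put $\Delta_j=\rho\,(p_{j+1}-p_j)(\xi/\rho)$ for $j=0,\dots,m$. Then $\Delta_j$ vanishes on $S_{t_j}$, the $\Delta_j$ sum to $\xi$, and $\sum_j\|\Delta_j\|\le\vartheta\rho$. Define

$$
\lambda_j=\frac{\|\Delta_j\|}{\vartheta\rho}\quad(j<m),\qquad \lambda_m=1-\sum_{j<m}\lambda_j\ \ge\ \frac{\|\Delta_m\|}{\vartheta\rho}.
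$$

Let $\eta_j=\Delta_j/\lambda_j$, with $\eta_j=0$ if $\lambda_j=0$. Then $\eta_j\in\vartheta\rho\Xi$ and $\xi=\sum_j\lambda_j\eta_j$. Use the decisions

$$
y(\xi)=\sum_{j=0}^m\lambda_jy_j(\eta_j)=\bar y+\sum_{i<m}\lambda_i\big(y_i(\eta_i)-\bar y\big).
$$

All the $y_j(\eta_j)$ share the first-stage decision $\bar y^1$. Convexity therefore gives $f(y(\xi),\xi)\le\tau$.

It remains to check non-anticipativity at a recourse stage $t\in(t_{j-1},t_j]$. In the last sum, the terms with $i\ge j$ have zero stage-$t$ component, because $t\le t_i$. The other terms depend only on $p_1,\dots,p_j$, and hence only on $\xi_{S_{t_j}}$. This is known at stage $t$ under $\hat S$. ∎

**Proof of Lemma 2.** For a general symmetric set, let $p_j$ be a point of $\Xi$ that agrees with $\xi$ on $J_j$, chosen as a function of $\xi_{J_j}$. The first increment has norm at most 1, and each of the other $m$ has norm at most 2.

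For an ellipsoid, $\|\cdot\|$ comes from an inner product on $V$. Let $p_j$ be the orthogonal projection of $\xi$ onto the orthogonal complement of $\{v\in V:v_{J_j}=0\}$. The $m+1$ increments are orthogonal and sum to $\xi$, so the Cauchy–Schwarz inequality gives $\sqrt{m+1}$.

In the last two cases, let $p_j=\mathbf 1_{J_j}\circ\xi$. The increments have disjoint supports, and Hölder's inequality gives the bound for $\ell_p$-balls. For a budget set, $\|v\|=\max\{\|v\|_\infty,\|v\|_1/\Gamma\}\le\|v\|_1$. Each increment has norm at most 1, and the norms sum to at most $\|\xi\|_1\le\Gamma$. ∎

**Proof of Proposition 1.** Fix $\delta>0$ and the corresponding $h$. Let $U=\operatorname{span}B$ and write $\xi=(\xi^1,\dots,\xi^n)$.

*The tracking instance.* At the $j$th recourse stage, the decision-maker chooses $y_{j,a}\in U$ for each block $a$. The constraints require $y_{j,a}$ to agree with $\xi^a$ on $J_j$. With $y_{0,a}=0$ and $y_{R+1,a}=\xi^a$, the cost is

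$$
\max_{a\in[n]}\ \sum_{j=0}^R\|y_{j+1,a}-y_{j,a}\|_B .
$$

The instance is jointly convex and positively homogeneous. Hence $Z$ and $Z^{\rm pre}$ are proportional to $\rho$, and the price is at least $Z^{\rm pre}(1)/Z(1)$.

*The screening policy.* This policy runs in $R$ phases. In phase $j$, it first observes the remaining coordinates of $J_j$ in every block. For each block it computes a minimum-norm point $p_{j,a}\in U$ that agrees with $\xi^a$ on $J_j$. If $\|p_{j,a}\|_B>\delta$, it *flags* the block and observes all of it. It then sets $y_{j,a}=\xi^a$ for flagged blocks and $y_{j,a}=p_{j,a}$ for the others.

The minimum norm is nondecreasing in $j$ and at most $\|\xi^a\|_B$. So flags persist, and at most $h$ blocks are ever flagged. In each block, the path starts at 0, visits at most $R$ points of norm at most $\delta$, and then stays at $\xi^a$. The policy therefore costs at most $1+2R\delta$ at radius 1.

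*The limits.* Let the recourse stages be $2j+1$ for $j\in[R]$. With $J_0=\emptyset$, impose

$$
|S_{2j}\setminus S_{2j-1}|\le n|J_j\setminus J_{j-1}|,\qquad |S_{2j+1}\setminus S_{2j}|\le hd .
$$

The screening policy respects these limits, so $Z(1)\le1+2R\delta$.

*Precommitted policies.* Take $n>R^2hd$ and a precommitted policy of finite cost. Fix $j$, and let $A_a\subseteq[d]$ index the coordinates of block $a$ known at stage $2j+1$. Consider scenarios supported on block $a$. If such a scenario vanishes on $A_a$, it leads to the same $y_{j,a}$ as the zero scenario. By feasibility, it then vanishes on $J_j$. Thus

$$
\{v\in U:v_{A_a}=0\}\subseteq\{v\in U:v_{J_j}=0\}.
$$

The right-hand subspace has codimension $|J_j|$ in $U$. Hence $|A_a|\ge|J_j|$, and if equality holds the two subspaces coincide.

The limits give $\sum_a|A_a|\le n|J_j|+Rhd$. So equality fails for at most $Rhd$ blocks for each $j$, and some block $a$ has equality for all $j$. On scenarios supported on this block, $y_{j,a}$ depends only on $\xi^a_{J_j}$. The maps $y_{1,a},\dots,y_{R,a}$ therefore form a chasing rule for $B$, and the policy costs at least $\chi$.

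If $B$ is a polytope, the cost is a maximum of finitely many linear functions. A here-and-now epigraph variable then puts the instance in the form (2). Otherwise, first replace $\|\cdot\|_B$ in the cost by a polyhedral norm within a factor $1+\delta$ of it. Letting $\delta\to0$ proves the claim. ∎

**Proof of Theorem 1.** *Upper bounds in (ii).* Take the recourse stages as milestones and apply Lemmas 1 and 2 with $\hat S=S$.

*Upper bound in (i).* Let $m=\lfloor(T-1)/2\rfloor$ and $\vartheta=2m+1$. Take a policy $(S(\cdot),y(\cdot))$ of cost at most $\tau$ at radius $\vartheta\rho$, and precommit to $\bar S=S(0)$.

For $\xi\in\rho\Xi$ and $j\in[m]$, choose $p_j\in\rho\Xi$ that agrees with $\xi$ on $\bar S_{2j+1}$ and depends only on those coordinates. Set $p_0=0$ and $p_{m+1}=\xi$. Let $\lambda_0=1/\vartheta$ and $\lambda_j=2/\vartheta$ for $j\in[m]$. Then $\eta_j=(p_{j+1}-p_j)/\lambda_j$ lies in $\vartheta\rho\Xi$, and $\sum_j\lambda_j\eta_j=\xi$. By convexity, the decisions $\sum_j\lambda_jy(\eta_j)$ cost at most $\tau$.

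We check that each $y^t(\eta_j)$ is determined by $\xi_{\bar S_t}$. Note that $\eta_j$ vanishes on $\bar S_{2j+1}$.

- If $t\le2j+1$, then (1) gives $y^t(\eta_j)=y^t(0)$.
- If $t=2j+2$, then (1) gives $S_t(\eta_j)=\bar S_t$. So $y^t(\eta_j)$ is determined by the restriction of $\eta_j$ to $\bar S_t$. There $\eta_j$ equals $(\xi-p_j)/\lambda_j$, which is known.
- If $t\ge2j+3$, then $j<m$ because $T\le2m+2$. Both $p_j$ and $p_{j+1}$ are known.

*Lower bounds for $\ell_p$-balls, ellipsoids, and budget sets.* Let $d=R+1$ and $J_j=[j]$. Let $B$ and $\Xi_n$ be the unit $\ell_p$-balls, or the budget sets, of $\mathbb R^d$ and $\mathbb R^{nd}$. The sets $\Xi_n$ replicate $B$, with $h=\lceil\delta^{-p}\rceil$ or $h=\lceil\Gamma/\delta\rceil$.

Let the coordinates of $\xi\in B$ be independent and uniform on $\{-s,s\}$, where $s=d^{-1/p}$ or $s=\min\{1,\Gamma/d\}$, respectively. In any chasing rule, coordinate $j+1$ of $p_{j+1}$ equals $\xi_{j+1}$, while $p_j$ is independent of $\xi_{j+1}$. Since $\|\cdot\|_B\ge\|\cdot\|_\infty$, each increment has expected norm at least $s$. The length is thus at least $ds=\vartheta_R$, and Proposition 1 applies. The case $p=2$ covers ellipsoids.

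*Lower bound for symmetric sets.* Take a complete $M$-ary tree of depth $R$. For a vector $x$ indexed by the leaves, record at every node the sum of $x$ over the leaves in its subtree. Let $B$ consist of these records for $\|x\|_1\le1$, so that $\|\cdot\|_B$ is the $\ell_1$-norm of the leaf values. The polytopes $\Xi_n=\{\xi:\sum_a\|\xi^a\|_B\le1\}$ replicate $B$.

Let $J_j$ contain the root and all nodes of depth at most $j-1$ that are not the last child of their parent. These $M^{j-1}$ coordinates are linearly independent. They carry the same information as the sums at depth $j-1$.

Let $x$ be the indicator of a uniformly random leaf, and consider any chasing rule. The root sum of $p_1$ is 1, so $\|p_1\|_B\ge1$. For $j\in[R]$, let $v$ and $c$ be the nodes at depths $j-1$ and $j$ on the path to the leaf. The point $p_j$ is determined by $v$, and its sums $s_{c'}$ at the children $c'$ of $v$ add up to 1. The point $p_{j+1}$ has sum 1 at $c$ and sum 0 at the other children. Hence

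$$
\|p_{j+1}-p_j\|_B\ \ge\ |1-s_c|+\Big|\sum_{c'\ne c}s_{c'}\Big|\ =\ 2|1-s_c| .
$$

Given $v$, the mean of $s_c$ is $1/M$. So the length is at least $1+2R(1-1/M)$. Apply Proposition 1 and let $M\to\infty$.

*Lower bound in (i).* There is nothing to prove for $T=2$. For $T\ge3$, use the last construction with $R=\lfloor(T-1)/2\rfloor$, adding an idle final stage if $T$ is even.

To make the limits equal, let $q_t$ be the limit on $|S_t\setminus S_{t-1}|$ and let $q=\max_tq_t$. For each $t\ge2$, add $q-q_t$ parameters that range independently over $[-1,1]$, and require extra components of $y^t$ to equal them. Now use the limit $q$ at every stage. The screening policy can observe the new parameters on time. Every precommitted policy of finite cost must also do so. The cumulative limits on the original parameters are therefore unchanged, and the lower bound in Proposition 1 used only those. ∎

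**Proof of Theorem 2.** *(i)* Apply Lemmas 1 and 2 with the single milestone $t_1=T$ and with $\hat S_t=S_T$ for all $t\ge2$. For the lower bounds, take the instances above with $R=1$, replace their limits by $|S_T|\le n|J_1|+hd$, and add idle stages as needed. The proof of Proposition 1 is unchanged.

*(ii)* Use the milestones $t_j=\min\{T,L^j+1\}$ for $j\in[m]$. Given the schedule $S$ from Lemma 1(i), let $\hat S$ observe the same parameters in the same order at rate $Lq$. If $t>t_{j-1}$, then $t-1\ge L^{j-1}$. By stage $t$, the schedule $\hat S$ has thus had room for $qL^j\ge|S_{t_j}|$ observations. Hence $\hat S_t\supseteq S_{t_j}$, and Lemmas 1 and 2 apply.

*(iii)* Use the tracking instance with $R=m$, and put $M=6L$. Each block has levels $0,\dots,m$, and level $\ell$ has $M^\ell$ coordinates. Let $J_j$ consist of the levels below $j$. Then $d\le2M^m$ and $|J_j|\le2M^{j-1}$.

Let $B$ and $\Xi_n$ be budget sets with $\Gamma=m$, or Euclidean unit balls. For $\delta=1/(2m)$, we may take $h=4m^2$ in both cases. Set $n=hd$ and place the $j$th recourse stage at $t_j=1+n(|J_j|+1)$. Since $M\ge12$,

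$$
T=t_m\le1+24m^2M^{2m-1}\le M^{3m}.
$$

Run the screening policy without pause, at one observation per stage. It completes phase $j$ within $n|J_j|+hd=t_j-1$ observations. Thus $Z(1)\le1+2m\delta=2$.

At stage $t_j$, a fixed schedule with limit $L$ knows at most $3LnM^{j-1}=nM^j/2$ parameters. So at least half of the blocks have a level-$j$ coordinate that is unknown at stage $t_j$. By averaging, some block $a$ has such a coordinate $i_j$ for $g\ge m/2$ values of $j\in[m]$.

Give these $g$ coordinates independent uniform values in $\{-s,s\}$, and set all other parameters to zero. Take $s=1$ for the budget set and $s=g^{-1/2}$ for the ball. For each of these $j$, feasibility forces $y_{j+1,a}$ to agree with $\xi^a$ at $i_j$, while $y_{j,a}$ is independent of that coordinate. The expected cost is therefore at least $gs$. Hence $Z_L^{\rm pre}(1)\ge m/2$ or $Z_L^{\rm pre}(1)\ge\sqrt{m/2}$, respectively. Homogeneity completes the proof. ∎

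**Proof of Theorem 3.** *(i)* Take any policy. Since $S_t(\xi)\subseteq D_t$, condition (1) shows that its decisions form an exogenous policy. Next, put $v=\mathbf 1_{S_T(0)}$ and $\bar y=y(0)$. Every vector $(\mathbf e-v)\circ\xi$ with $\xi\in\rho\Xi$ lies in $\rho\Xi$ and vanishes on $S_T(0)$. The policy responds to it with $\bar y$, so the static solution costs no more than the policy.

*(ii)* Let $\theta_i=0$ for $i\in A$ and $\theta_i=(1-\alpha)/(1-v_i)\le1$ otherwise. Since $(\vartheta-1)(1-\alpha)=1$,

$$
\xi=\vartheta^{-1}\big(\vartheta\,\mathbf 1_A\circ\xi\big)+(1-\vartheta^{-1})\,(\mathbf e-v)\circ(\vartheta\,\theta\circ\xi).
$$

By solidity, both $\vartheta\,\mathbf 1_A\circ\xi$ and $\vartheta\,\theta\circ\xi$ lie in $\vartheta\rho\Xi$. Convexity gives $f(y(\xi),\xi)\le\tau$. The stage-$t$ decision of $\pi$ uses only the coordinates of its argument in $D_t$, and these are determined by $\xi_{A\cap D_t}$. ∎

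## EC.2. Proofs of Statements in Section 4

**Proof of Lemma 3.** Let $\Omega=\frac13\Xi$. Let $C_k$ be the set of $\eta\in\Omega$ for which (4) holds with plan $k$ and some *witness* $(u,E)$. These sets cover $\Omega$, and we discard the empty ones.

Each $C_k$ is closed. Indeed, if $\eta_n\to\eta$ with $\eta_n\in C_k$, their witnesses $(u_n,E_n)$ converge along a subsequence to some $(u,E)$. Every $v\in E\cap\theta\Xi$ is a limit of vectors $v_n\in E_n\cap\theta\Xi$. Lower semicontinuity then gives (4) for $\eta$.

*Anchors.* Call a nonempty set $\sigma\subseteq[K]$ a *face* if $\bigcap_{k\in\sigma}C_k\neq\emptyset$. For each maximal face $\sigma$, choose an anchor $a_\sigma$ in this intersection. For each $k\in\sigma$, choose a witness $(u_{\sigma k},E_{\sigma k})$ for $a_\sigma\in C_k$. For every other face $\sigma$, let $a_\sigma$ be the anchor of some maximal face containing it.

The maximal faces containing a given $k$ form an antichain. By Sperner's theorem there are at most $\binom{K-1}{\lfloor(K-1)/2\rfloor}$ of them. So at most $\kappa(K)$ subspaces $E_{\sigma k}$ have been chosen. Let $E^\star$ be their intersection.

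*A continuous average of anchors.* Put $\sigma(\eta,s)=\{k:\operatorname{dist}(\eta,C_k)\le s\}$. If a nonempty $\sigma$ is not a face, then $\max_{k\in\sigma}\operatorname{dist}(\cdot,C_k)$ has a positive minimum on $\Omega$. Hence there is $\varepsilon>0$ such that $\sigma(\eta,s)$ is a face for all $\eta\in\Omega$ and $s\in[0,\varepsilon]$. Define

$$
g(\eta)=\frac1\varepsilon\int_0^\varepsilon a_{\sigma(\eta,s)}\,ds\ \in\ \Omega .
$$

The sets $\sigma(\eta,s)$ and $\sigma(\eta',s)$ differ only for $s$ in a set of measure at most $K\|\eta-\eta'\|$, so $g$ is continuous. If $\eta\in C_k$, then $k\in\sigma(\eta,s)$ for every $s$. In that case $g(\eta)$ is a convex combination of anchors of maximal faces containing $k$.

*The fixed point.* Let $\hat\xi\in\frac\theta6\Xi\subseteq\frac19\Xi$. By symmetry and convexity of $\Omega$, the continuous map $\eta\mapsto(3\hat\xi-g(\eta))/2$ sends $\Omega$ into itself. Brouwer's theorem gives a fixed point $\eta$. Choose $k$ with $\eta\in C_k$, and let $u_0$ come from a witness for it. Then

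$$
\hat\xi=\tfrac23\eta+\tfrac13\sum_\sigma\mu_\sigma a_\sigma ,
$$

where $\mu$ is a probability vector on the maximal faces containing $k$. Set $u=\frac23u_0+\frac13\sum_\sigma\mu_\sigma u_{\sigma k}$.

Now let $\xi\in\frac\theta6\Xi$ with $\xi-\hat\xi\in E^\star$. The vector $v=3(\xi-\hat\xi)$ lies in $E^\star\cap\theta\Xi$, and $\xi=\frac23\eta+\frac13\sum_\sigma\mu_\sigma(a_\sigma+v)$. By convexity and (4),

$$
f(z_k,u,\xi)\le\tfrac23f(z_k,u_0,\eta)+\tfrac13\sum_\sigma\mu_\sigma f(z_k,u_{\sigma k},a_\sigma+v)\le\tau .\qquad∎
$$

**Proof of Theorem 4.** Rescale so that $\rho=1$. Let $\mathcal E$ be the finite family of subspaces $\{v\in V:v_{S_T(\eta)}=0\}$ for $\eta\in\Xi$. Suppose that $\eta\in\frac13\Xi$ and that $v\in\frac23\Xi$ vanishes on $S_T(\eta)$. Then $\eta+v\in\Xi$, and (1) gives $y(\eta+v)=y(\eta)$. So (4) holds with $\theta=2/3$.

Lemma 3 yields a union $A$ of at most $\kappa(K)$ sets $S_T(\eta)$ with $E^\star=\{v\in V:v_A=0\}$. After observing $\xi_A$, choose $\hat\xi\in\frac19\Xi$ consistent with it and use the pair $(z_k,u)$ from the lemma. All plans share the same first-stage decision, so this rule is non-anticipative. ∎

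**Proof of Proposition 2.** Write $\xi=(x,\zeta)$, where $x\in\mathbb R^d$ and $\zeta$ is indexed by the sign vectors $s\in\{-1,1\}^d$. Let $\Xi$ be the Euclidean unit ball and put $c=\varepsilon/(2d)$. Every feasible plan costs zero. There are $2d$ *outer* plans, one for each constraint $x_i\ge c$ or $x_i\le-c$. There are two *inner* plans, one for each $\beta\in\{-1,1\}$, with the constraints

$$
\beta\,c\,\zeta_s\le dc-s^\top x\qquad\forall s\in\{-1,1\}^d .
$$

An adaptive policy first observes $x$. If $\|x\|_\infty\ge c$, an outer plan is feasible. Otherwise, choose $s$ with $s_ix_i\ge0$ for all $i$. For any $s'\neq s$, the right-hand side $\sum_i(c-s'_ix_i)$ has positive terms, one of which is at least $c$. So the constraint for $s'$ holds for both inner plans. The policy observes $\zeta_s$ and picks $\beta$ with $\beta\zeta_s\le0$, which satisfies the remaining constraint.

Any family of fewer than $2^d$ linear measurements vanishes on some $(0,\zeta)$ with $\|\zeta\|_2=\varepsilon/2$. Choose $s$ with $\zeta_s\neq0$, and let $x=(1-\gamma)cs$ with $0<\gamma<|\zeta_s|/d$. The scenarios $(x,\zeta)$ and $(x,-\zeta)$ lie in $\varepsilon\Xi$ and give the same measurements. No outer plan is feasible for them. Since $dc-s^\top x=dc\gamma<c|\zeta_s|$, each inner plan fails for one of them. ∎

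**Proof of Lemma 4.** We use induction on $K$, with $r$ fixed. For $K=1$, take $A=0$.

Let $K\ge2$. For $k=2,\dots,K$, let $G_k$ be the set of points $c$ such that $c+r(I-A)\mathbb B\subseteq P_k$ for some $A$ with $0\preceq A\preceq I$ and $\operatorname{tr}A\le2(K-1)$. Averaging the pairs $(c,A)$ shows that $G_k$ is convex. It is closed because $P_k$ is closed and the operators form a compact set. If $0\in G_k$ for some $k$, we are done.

Otherwise, for each $k\ge2$ some linear functional is positive on all of $G_k$. The common kernel $E$ of these functionals has codimension at most $K-1$ and meets no $G_k$. We claim that $E\cap r\mathbb B\subseteq P_1$. The lemma then follows with $A$ the orthogonal projector onto $E^\perp$.

Suppose that $c\in E\cap r\mathbb B$ and $c\notin P_1$. Choose $w$ with $w^\top c>w^\top p$ for all $p\in P_1$, and let $H=\{c,w\}^\perp$. The set $c+r\sqrt{K-1}\,(\mathbb B\cap H)$ lies in $r\sqrt K\,\mathbb B$ and misses $P_1$. It is therefore covered by $P_2,\dots,P_K$.

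Apply the induction hypothesis in $H$ to the sets $(P_k-c)\cap H$. It gives some $k\ge2$ and an operator on $H$ of trace at most $2(K-2)$. Extend this operator by the identity on $H^\perp$, which has dimension at most 2. The extension shows that $c\in G_k$, contradicting $c\in E$. ∎

**Proof of Theorem 5.** Rescale so that $\rho=1$, and give $V$ the Euclidean structure whose unit ball is $\Xi$. The closed convex sets $P_k=\{\xi\in V:f(z_k,\xi)\le\tau\}$ cover $\Xi$. In particular, they cover the ball of radius $2/3$ around any $\eta\in\frac13\Xi$.

Lemma 4 with $r=2/(3\sqrt K)$ gives $k$ and $A$ such that $\eta+r(I-A)\Xi\subseteq P_k$. Let $E$ be spanned by the eigenvectors of $A$ with eigenvalue at most $1/2$. The trace bound shows that $E$ has codimension at most $4K$. Moreover, $r(I-A)\Xi\supseteq E\cap\frac r2\Xi$.

Thus (4) holds with $\theta=1/(3\sqrt K)$ and with $\mathcal E$ the compact family of all subspaces of codimension at most $4K$. Lemma 3 gives a subspace $E^\star$ of codimension at most $4K\kappa(K)$. Measure linear functions whose common kernel in $V$ is $E^\star$. At radius $\theta/6=1/(18\sqrt K)$, their values determine a plan of cost at most $\tau$.

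For the last claim, let $\Xi$ be the Euclidean unit ball of $(\mathbb R^n)^K$. Let plan $k$ cost zero if $\|\xi^k\|_2\le1/\sqrt K$ and be infeasible otherwise. At radius 1, some plan is always feasible. With fewer than $n$ linear measurements, each block supports a nonzero vector on which all measurements vanish. At any radius greater than $1/\sqrt K$, every plan is therefore infeasible for some scenario whose measurements are all zero. Since $n$ is arbitrary, the claim follows. ∎
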